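\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\T}{^\intercal}

\begin{document}

\title{A Short Convergence Proof for Variance-Reduced Aggregation Based Gradient Tracking over Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The VRA-GT method of Zhao, Song and Liu minimizes a sum of smooth convex functions over a directed network whose links add noise of possibly unbounded variance. We give a short, self-contained proof of its almost sure convergence. The proof expands two squares and adds them. It needs no auxiliary tracker, no convolution estimate and no tuned Lyapunov weight. The original theorem omits a condition that its proof uses, and an example shows that the printed statement is false. We prove the theorem under a weaker condition than the one used, and we determine exactly the parameter sequences for which no extra condition is needed. The same two inequalities give the mean square rate for strongly convex objectives, with an exponent at least as large as the original one.
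\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{e} study $n$ agents who communicate over a directed network in order to solve
\begin{equation}\label{model}
\min_{x\in\mathbb{R}^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ has access to $f_i$. When messages are exact, the Push-Pull/AB method \cite{XinKhan,PushPull} solves (\ref{model}) by mixing decisions with a row stochastic matrix and gradient trackers with a column stochastic matrix.

When messages are noisy, the noise accumulates in the trackers. Pu \cite{Pu} avoids the accumulation by tracking cumulative gradients, and reaches a neighborhood of the solution. Wang and Nedi\'c \cite{WangNedic} obtain exact convergence for bounded gradients and level sets, and Wang and Ba\c{s}ar \cite{WangBasar} obtain it when the graph of the row stochastic matrix is strongly connected. To remove these restrictions, Zhao, Song and Liu \cite{ZSL} introduce variance-reduced aggregation based gradient tracking (VRA-GT). Their main result \cite[Theorem 2]{ZSL} asserts that all agents converge almost surely to a common minimizer.\footnote{All statements about \cite{ZSL} refer to the arXiv version of July 2023. We have not seen the text of the journal version.}

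The proof in \cite{ZSL} imports two contraction norms and introduces an auxiliary noise-free tracker. It then derives three coupled recursions, relates the true tracker to the auxiliary one by three bounds containing a convolution sum, and combines these with a tuned weight. Later analyses of related methods for strongly convex problems \cite{ZhaoLiu,WWC} also couple at least three recursions. The proof in \cite{ZSL} has a gap as well. For the aggregation error $\phi_k$ it uses $\sum_k\beta_k\|\phi_k\|^2<\infty$, whereas \cite[Theorem 1]{ZSL} supplies $\sum_k\eta_k\|\phi_k\|^2<\infty$, and no hypothesis relates the two factors $\beta_k$ and $\eta_k$. We therefore ask:
\begin{center}
\emph{For which parameters does VRA-GT converge, and how little is needed to prove it?}
\end{center}
Our answer has three parts.
\begin{itemize}
\item We prove almost sure convergence from two one-step inequalities (Theorem \ref{thm:main}). One explicit norm measures consensus and optimality together, so the decision update needs a single expansion of a square. The tracking error depends on $\phi_k$ only through its increments, so the true tracker needs a single expansion too. We assume $\sum_k\alpha_k\|\phi_k\|<\infty$, where $\alpha_k$ is the stepsize, and this follows from the summability used in \cite{ZSL}.
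\item The printed statement of \cite[Theorem 2]{ZSL} cannot be proved, because it fails for two agents with standard Gaussian noise. We prove it, with no condition on $\phi_k$, for every choice of parameter sequences for which it is true, and we characterize these choices. We also prove it for all its parameter sequences when the minimizer is unique (Theorem \ref{thm:sharp} and Proposition \ref{prop:div}).
\item The same two inequalities give the mean square rate of \cite[Theorem 3]{ZSL}, with a better exponent for some parameters (Theorem \ref{thm:rate}).
\end{itemize}

Several ingredients are known. As in \cite{ZSL}, we finish with the Robbins--Siegmund lemma \cite{RS} and a subsequence argument, whose null sets we treat as in \cite{CP}. Norms defined by sums of matrix powers are classical in Lyapunov theory, and Alghunaim \cite{Alghunaim} applies them to gradient tracking with doubly stochastic weights. Zhao and Liu \cite{ZhaoLiu} estimate the noisy tracker directly for strongly convex problems on undirected networks. The moving reference point in Theorem \ref{thm:sharp}(i) is an instance of the perturbed Lyapunov function method \cite{KY}.

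Section \ref{sec:pre} fixes the notation and assumptions, and Section \ref{sec:alg} recalls the method. Section \ref{sec:conv} contains the convergence proofs. Section \ref{sec:ex} gives the divergent example.

\section{Notation and preliminary conditions}\label{sec:pre}

Points of $\mathbb{R}^d$, including gradients, are rows, and $\one\in\mathbb{R}^n$ is the column of ones. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm. The letter $K$ denotes a positive deterministic constant that does not depend on $k$ and may change between occurrences. The graph $\mathcal{G}_{\mathbf{W}}$ of a nonnegative matrix $\mathbf{W}$ has an edge from $j$ to $i$ when $W_{ij}>0$. A root is a node from which every node can be reached.

\begin{ass}[\textbf{objective function}]\label{ass:f}
Each $\nabla f_i$ is $L$-Lipschitz, $f$ is convex, and the set $X^*$ of minimizers of $f$ is nonempty. The minimum is denoted by $f^*$.
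\end{ass}

\begin{ass}[\textbf{weight matrices and networks}]\label{ass:net}
The nonnegative matrices $\bR,\bC\in\mathbb{R}^{n\times n}$ have positive diagonals, $\bR\one=\one$ and $\one\T\bC=\one\T$. The graphs $\mathcal{G}_{\bR}$ and $\mathcal{G}_{\bC\T}$ have a common root.
\end{ass}

For $\gamma\in(0,1]$ let $\bC_\gamma=(1-\gamma)\bI+\gamma\bC$. Each of the Markov chains with transition matrices $\bR$ and $\bC_\gamma\T$ has exactly one closed class, namely its set of roots, and that class is aperiodic. By the convergence theorem for finite chains, their stationary probability vectors $u$ and $v$ are positive on the respective roots, and
\begin{equation}\label{mix}
\bR^j\to\one u\T,\qquad \bC_\gamma^j\to v\one\T\qquad\text{geometrically as }j\to\infty.
\end{equation}
The common root gives $\kappa:=n\,u\T v>0$. For $\bx\in\mathbb{R}^{n\times d}$ we write
\[
\bar x=u\T\bx,\qquad \hat\bx=\bx-\one\bar x .
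\]

In iteration $k$, the two messages of agent $j$ are corrupted by noises $\xi_{j,k}$ and $\zeta_{j,k}$, which the method damps by factors $\beta_k$ and $\eta_k$. Let $\E_k$ be the conditional expectation given the initial values and the noise of iterations $1,\dots,k-1$, and let $\mathcal{F}_k$ be the corresponding $\sigma$-algebra. We take the initial values to be square integrable. For almost sure statements this loses nothing, since one can condition on initial values that are independent of the noise.

\begin{ass}[\textbf{information-sharing noise}]\label{ass:noise}
For all $j$ and $k$, $\E_k\xi_{j,k}=\E_k\zeta_{j,k}=0$. For all $j$,
\[
\sum_k\big(\beta_k^2\,\E\|\xi_{j,k}\|^2+\eta_k^2\,\E\|\zeta_{j,k}\|^2\big)<\infty .
\]
\end{ass}

\begin{ass}[\textbf{parameters}]\label{ass:par}
The deterministic parameters $\alpha_k>0$ and $\beta_k,\eta_k,\gamma\in(0,1]$ satisfy
\[
\sum_k\alpha_k=\sum_k\eta_k=\infty,\qquad \sum_kq_k<\infty,\quad\text{where } q_k:=\frac{\alpha_k^2}{\beta_k}+\beta_k^2+\eta_k^2 .
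\]
\end{ass}

The hypotheses of \cite[Theorem 2]{ZSL} imply Assumptions \ref{ass:f}--\ref{ass:par}.\footnote{Our $\zeta_{j,k}$ is called $\zeta_{j,k+1}$ in \cite{ZSL}. The moment condition is printed there without this shift, but the proof of \cite[Theorem 1]{ZSL} applies it to the noise that $\eta_k$ multiplies, and we read it in that way. The two readings agree if the variances are bounded, or if $\eta_{k+1}/\eta_k$ is bounded away from $0$ and $\infty$.} That theorem also asks for convexity of each $f_i$, independent noises, nonincreasing $\beta_k$ and $\alpha_k/\beta_k\to0$. We use none of these. Besides (\ref{mix}), we quote only the following result.

\begin{lem}[Robbins--Siegmund \cite{RS}]\label{lem:RS}
Let $Z_k,Y_k,a_k,a_k'$ be nonnegative and $\mathcal{F}_k$-measurable, with $\E_kZ_{k+1}\le(1+a_k)Z_k-Y_k+a_k'$ and $\sum_k(a_k+a_k')<\infty$ almost surely. Then, almost surely, $Z_k$ has a finite limit and $\sum_kY_k<\infty$.
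\end{lem}

\section{The VRA-GT method and its aggregation error}\label{sec:alg}

Agent $i$ holds a decision $x_{i,k}$, a cumulative gradient tracker $s_{i,k}$ and an estimate $z_{i,k}$ of $\sum_jC_{ij}s_{j,k}$. These are the $i$-th rows of $\bx_k$, $\bs_k$ and $\bz_k$. The $i$-th rows of $\bg_k$, $\xi_k$ and $\zeta_k$ are, respectively,
\[
\nabla f_i(x_{i,k}),\qquad \sum_{j\ne i}R_{ij}\xi_{j,k},\qquad \sum_{j\ne i:\,C_{ij}>0}\zeta_{j,k}.
\]
With $\bR_k=(1-\beta_k)\bI+\beta_k\bR$, the method of \cite{ZSL} is Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{VRA-GT \cite{ZSL} in matrix form}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bx_1$ and $\bs_1=\bz_1$ in $\mathbb{R}^{n\times d}$.
\FOR{$k=1,2,\dots$}
\STATE $\bs_{k+1}=(1-\gamma)\bs_k+\gamma\bz_k+\bg_k$
\STATE $\bx_{k+1}=\bR_k\bx_k+\beta_k\xi_k-\alpha_k(\bs_{k+1}-\bs_k)$
\STATE $\bz_{k+1}=(1-\eta_k)\bz_k+\bC\big(\bs_{k+1}-(1-\eta_k)\bs_k\big)+\eta_k\zeta_k$
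\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Pi=\bI-v\one\T$. Define the aggregation error, the input of the tracker, the search direction and the tracking error by
\[
\phi_k=\bz_k-\bC\bs_k,\qquad \bh_k=\bg_k+\gamma\phi_k,\qquad \by_k=\bs_{k+1}-\bs_k,\qquad \br_k=\Pi\by_k .
\]
Like $\bx_k$, they are $\mathcal{F}_k$-measurable and square integrable. The first update reads $\bs_{k+1}=\bC_\gamma\bs_k+\bh_k$, so $\one\T\by_k=\one\T\bh_k$ and $\by_{k+1}=\bC_\gamma\by_k+\bh_{k+1}-\bh_k$. Since $\Pi$ commutes with $\bC_\gamma$, we obtain
\begin{align}
\bx_{k+1}&=\bR_k\bx_k-\alpha_k\by_k+\beta_k\xi_k,\qquad \by_k=\br_k+v\one\T\bh_k,\label{eq:x}\\
\br_{k+1}&=\bC_\gamma\br_k+\Pi(\bh_{k+1}-\bh_k),\qquad \one\T\br_k=0,\label{eq:r}\\
\phi_{k+1}&=(1-\eta_k)\phi_k+\eta_k\zeta_k.\label{eq:phi}
\end{align}
The noise enters our estimates through
\[
b_k^\xi=\beta_k^2\E_k\|\xi_k\|^2,\qquad b_k^\zeta=\eta_k^2\E_k\|\zeta_k\|^2,\qquad \nu_k=q_k\|\phi_k\|^2+b_k^\xi+b_k^\zeta .
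\]
The first two claims of the next lemma are from \cite[Theorem 1]{ZSL}, and we include their short proof.

\begin{lem}\label{lem:phi}
Under Assumptions \ref{ass:noise} and \ref{ass:par}, almost surely $\phi_k\to0$, $\sum_k\eta_k\|\phi_k\|^2<\infty$ and $\sum_k\nu_k<\infty$.
\end{lem}
\begin{proof}
The sum $\sum_k(b_k^\xi+b_k^\zeta)$ has finite mean, so it is finite almost surely. By (\ref{eq:phi}),
\begin{equation}\label{ie:phi}
\E_k\|\phi_{k+1}\|^2\le(1-\eta_k)\|\phi_k\|^2+b_k^\zeta .
\end{equation}
By Lemma \ref{lem:RS}, $\|\phi_k\|^2$ converges and $\sum_k\eta_k\|\phi_k\|^2<\infty$. The limit is zero because $\sum_k\eta_k=\infty$. The last claim now follows from $\sum_kq_k<\infty$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

For $\bx,\by\in\mathbb{R}^{n\times d}$, and for $\br\in\mathbb{R}^{n\times d}$ with $\one\T\br=0$, define
\[
\langle\bx,\by\rangle_R=\langle\bar x,\bar y\rangle+\sum_{j\ge0}\langle\bR^j\hat\bx,\bR^j\hat\by\rangle,\qquad
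\|\bx\|_R^2=\langle\bx,\bx\rangle_R,\qquad
\|\br\|_C^2=\sum_{j\ge0}\|\bC_\gamma^j\br\|^2 .
\]
The series converge by (\ref{mix}), because $u\T\hat\bx=0$ and $\one\T\br=0$. Both quadratic forms are positive definite, so both norms are equivalent to $\|\cdot\|$.

\begin{lem}\label{lem:norm}
Under Assumption \ref{ass:net},
\[
\|\bC_\gamma\br\|_C^2=\|\br\|_C^2-\|\br\|^2,\qquad
\|\bR_k\bx\|_R^2\le\|\bx\|_R^2-\beta_k\|\hat\bx\|^2,\qquad
|\langle\bx,\by\rangle_R-\langle\bar x,\bar y\rangle|\le K\|\hat\bx\|\|\by\| .
\]
\end{lem}
\begin{proof}
Multiplication by $\bC_\gamma$ deletes the term $j=0$ of its series. Multiplication by $\bR$ keeps $\bar x$ and sends $\hat\bx$ to $\bR\hat\bx$, so likewise $\|\bR\bx\|_R^2=\|\bx\|_R^2-\|\hat\bx\|^2$. Convexity of $\|\cdot\|_R^2$ then gives the second claim. The third holds because the series in $\langle\bx,\by\rangle_R$ is a bilinear form in $\hat\bx$ and $\by$.
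\end{proof}

For a reference point $p\in\mathbb{R}^d$, let
\[
V_k(p)=\|\bx_k-\one p\|_R^2+\|\br_k\|_C^2,\qquad D_k=\|\hat\bx_k\|^2+\|\br_k\|^2,\qquad e_k=\gamma(u\T v)\one\T\phi_k .
\]
The difference $V_k(p)-\|\bar x_k-p\|^2$ does not depend on $p$ and lies between $D_k$ and $KD_k$. In particular,
\begin{equation}\label{eq:V}
V_k(p)\le\|\bar x_k-p\|^2+KD_k,\qquad \big|\sqrt{V_k(p)}-\sqrt{V_k(p')}\big|\le\|p-p'\| .
\end{equation}
The next lemma says that $V_k$ obeys the usual inequality of centralized gradient descent with bias $e_k$.

\begin{lem}\label{lem:key}
Under Assumptions \ref{ass:f}--\ref{ass:par}, every square integrable $\mathcal{F}_k$-measurable $p$ satisfies
\begin{equation}\label{key}
\E_kV_{k+1}(p)\le(1+Kq_k)V_k(p)-\frac{\beta_k}{4}D_k-2\alpha_k\big\langle\bar x_k-p,\ \kappa\nabla f(\bar x_k)+e_k\big\rangle+K\big(\nu_k+q_k\|\nabla f(p)\|^2\big),
\end{equation}
where $K$ does not depend on $p$.
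\end{lem}
\begin{proof}
Put $M_k=V_k(p)+\|\nabla f(p)\|^2+\|\phi_k\|^2$, and note that $\alpha_k^2\le q_k$. Smoothness gives
\[
\|\one\T\bg_k-n\nabla f(\bar x_k)\|\le L\sqrt n\,\|\hat\bx_k\|,\qquad \|\nabla f(\bar x_k)\|\le L\|\bar x_k-p\|+\|\nabla f(p)\| .
\]
Inserting these bounds in $\by_k=\br_k+v\one\T(\bg_k+\gamma\phi_k)$ yields
\begin{equation}\label{ie:y}
\|\by_k\|^2\le KM_k,\qquad \|\bar y_k-\kappa\nabla f(\bar x_k)-e_k\|^2\le KD_k .
\end{equation}

\emph{The decisions.} Let $\bw=\bR_k(\bx_k-\one p)$, so that $\bar w=\bar x_k-p$ and $\hat\bw=\bR_k\hat\bx_k$. By (\ref{eq:x}) and $\E_k\xi_k=0$,
\[
\E_k\|\bx_{k+1}-\one p\|_R^2=\|\bw\|_R^2-2\alpha_k\langle\bw,\by_k\rangle_R+\alpha_k^2\|\by_k\|_R^2+\beta_k^2\E_k\|\xi_k\|_R^2 .
\]
Write $G_k=\langle\bar x_k-p,\kappa\nabla f(\bar x_k)+e_k\rangle$. By Lemma \ref{lem:norm}, (\ref{ie:y}) and Young's inequality,
\[
2\alpha_k|\langle\bw,\by_k\rangle_R-G_k|\le K\alpha_k\big(\|\hat\bx_k\|\|\by_k\|+\|\bar x_k-p\|\sqrt{D_k}\big)\le K\alpha_k\sqrt{D_kM_k}\le\frac{\beta_k}{4}D_k+K\frac{\alpha_k^2}{\beta_k}M_k .
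\]
Bounding $\|\bw\|_R^2$ by Lemma \ref{lem:norm}, we get
\begin{equation}\label{ie:x}
\E_k\|\bx_{k+1}-\one p\|_R^2\le\|\bx_k-\one p\|_R^2-\beta_k\|\hat\bx_k\|^2+\frac{\beta_k}{4}D_k-2\alpha_kG_k+K(q_kM_k+b_k^\xi).
\end{equation}

\emph{The tracker.} We have $\bx_{k+1}-\bx_k=\beta_k(\bR-\bI)\hat\bx_k-\alpha_k\by_k+\beta_k\xi_k$ and $\phi_{k+1}-\phi_k=\eta_k(\zeta_k-\phi_k)$. Hence
\begin{equation}\label{ie:inc}
\E_k\big[\|\bx_{k+1}-\bx_k\|^2+\|\phi_{k+1}-\phi_k\|^2\big]\le K(q_kM_k+b_k^\xi+b_k^\zeta).
\end{equation}
By smoothness, the same bound holds for $\E_k\|\bh_{k+1}-\bh_k\|^2$. Expanding the square of (\ref{eq:r}) and using Lemma \ref{lem:norm} and Young's inequality gives
\begin{align}
\|\br_{k+1}\|_C^2&\le\|\br_k\|_C^2-\|\br_k\|^2+K\|\br_k\|\|\bh_{k+1}-\bh_k\|+K\|\bh_{k+1}-\bh_k\|^2\notag\\
&\le\|\br_k\|_C^2-\tfrac12\|\br_k\|^2+K\|\bh_{k+1}-\bh_k\|^2 .\label{ie:filter}
\end{align}
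Therefore
\begin{equation}\label{ie:r}
\E_k\|\br_{k+1}\|_C^2\le\|\br_k\|_C^2-\tfrac12\|\br_k\|^2+K(q_kM_k+b_k^\xi+b_k^\zeta).
\end{equation}
Adding (\ref{ie:x}) and (\ref{ie:r}) proves (\ref{key}), since $\beta_k\|\hat\bx_k\|^2+\frac12\|\br_k\|^2\ge\frac{\beta_k}{2}D_k$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Suppose that (a) Assumptions \ref{ass:f}--\ref{ass:par} hold, (b) $\sum_k\alpha_k\|\phi_k\|<\infty$ almost surely. Then, almost surely, all $x_{i,k}$ converge to the same random point of $X^*$.
\end{thm}
\begin{proof}
Take $p=x^*\in X^*$ in (\ref{key}). We have $\nabla f(x^*)=0$ and
\[
\langle\bar x_k-x^*,\nabla f(\bar x_k)\rangle\ge f(\bar x_k)-f^*,\qquad 2|\langle\bar x_k-x^*,e_k\rangle|\le\|e_k\|\big(1+V_k(x^*)\big).
\]
The sequences $q_k$, $\nu_k$ and $\alpha_k\|e_k\|$ are almost surely summable. So Lemma \ref{lem:RS} shows that, for each $x^*\in X^*$, almost surely
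\begin{equation}\label{fejer}
V_k(x^*)\text{ has a finite limit},\qquad \sum_k\big[\beta_kD_k+\alpha_k(f(\bar x_k)-f^*)\big]<\infty .
\end{equation}

Outside one null set, (\ref{fejer}) holds for all $x^*$ in a countable dense subset of $X^*$, and then for all $x^*\in X^*$ by the Lipschitz bound in (\ref{eq:V}). Fix such a sample path. Since $2\alpha_k\sqrt{D_k}\le\beta_kD_k+q_k$ and $\sum_k\alpha_k=\infty$, we have $\sqrt{D_k}+f(\bar x_k)-f^*\to0$ along a subsequence. The sequence $\bar x_k$ is bounded, so along a further subsequence it tends to some $x^\infty\in X^*$. Along that subsequence $V_k(x^\infty)\to0$ by (\ref{eq:V}). The whole sequence $V_k(x^\infty)$ converges, so its limit is zero, and $\bx_k\to\one x^\infty$.
\end{proof}

Condition (b) is the only hypothesis absent from \cite[Theorem 2]{ZSL}. It follows from the relation $\sum_k\beta_k\|\phi_k\|^2<\infty$ used in the proof there, because $2\alpha_k\|\phi_k\|\le\alpha_k^2/\beta_k+\beta_k\|\phi_k\|^2$. Thus Theorem \ref{thm:main} covers every case in which that proof is valid. Replacing $\beta_k$ by $\eta_k$ in this bound and using Lemma \ref{lem:phi}, we see that (b) holds whenever $\sum_k\alpha_k^2/\eta_k<\infty$, and in particular when $\beta_k=\mathcal{O}(\eta_k)$.

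Two other choices of $p$ in (\ref{key}) reach cases that the original argument does not. An aggregation error present at time $k$ moves the agents, over all later iterations, with total weight
\[
A_k=\sum_{j\ge k}\alpha_j\prod_{l=k}^{j-1}(1-\eta_l)\in(0,\infty].
\]

\begin{thm}\label{thm:sharp}
Under Assumptions \ref{ass:f}--\ref{ass:par}, the conclusion of Theorem \ref{thm:main} holds if either (i) $\sup_kA_k<\infty$, or (ii) $f$ has a unique minimizer.
\end{thm}
\begin{proof}
(i) We have $A_k=\alpha_k+(1-\eta_k)A_{k+1}$. Multiplying (\ref{ie:phi}) by $A_{k+1}$, taking expectations and summing gives
\begin{equation}\label{ie:aphi}
\sum_k\alpha_k\E\|\phi_k\|^2\le A_1\E\|\phi_1\|^2+\sum_kA_{k+1}\E b_k^\zeta<\infty .
\end{equation}
Fix $x^*\in X^*$ and let $p_k=x^*+A_ke_k$. By (\ref{eq:phi}),
\[
\Delta_k:=p_{k+1}-p_k=-\alpha_ke_k+\gamma(u\T v)A_{k+1}\eta_k\one\T\zeta_k ,
\]
so $\E_k\Delta_k=-\alpha_ke_k$ and $\E_k\|\Delta_k\|^2\le K\nu_k$. Moreover,
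\begin{align*}
V_{k+1}(p_{k+1})-V_{k+1}(p_k)&=-2\langle\bar x_{k+1}-p_k,\Delta_k\rangle+\|\Delta_k\|^2\\
&\le-2\langle\bar x_k-p_k,\Delta_k\rangle+\|\bar x_{k+1}-\bar x_k\|^2+2\|\Delta_k\|^2 .
\end{align*}
Apply $\E_k$ and add (\ref{key}) with $p=p_k$. The two terms containing $\langle\bar x_k-p_k,e_k\rangle$ cancel. Smoothness gives $\|\nabla f(p_k)\|\le K\|\phi_k\|$ and $f(p_k)-f^*\le K\|\phi_k\|^2$, and convexity gives $\langle\bar x_k-p_k,\nabla f(\bar x_k)\rangle\ge f(\bar x_k)-f(p_k)$. Together with (\ref{ie:inc}), these yield
\[
\E_kV_{k+1}(p_{k+1})\le(1+Kq_k)V_k(p_k)-\frac{\beta_k}{4}D_k-2\kappa\alpha_k(f(\bar x_k)-f^*)+K(\nu_k+\alpha_k\|\phi_k\|^2).
\]
Lemma \ref{lem:RS} applies by (\ref{ie:aphi}). Since $p_k\to x^*$ by Lemma \ref{lem:phi}, (\ref{eq:V}) shows that (\ref{fejer}) holds. The second paragraph of the proof of Theorem \ref{thm:main} completes the argument.

(ii) Let $X^*=\{x^*\}$, fix $\delta>0$, and put $c=\min_{\|x-x^*\|=\delta}(f(x)-f^*)/\delta>0$. Let $p_k$ be the projection of $\bar x_k$ on the closed ball of radius $\delta$ about $x^*$, and let $\ell_k=\|\bar x_k-p_k\|$. Then $V_{k+1}(p_{k+1})\le V_{k+1}(p_k)$ and $\|\nabla f(p_k)\|\le L\delta$. By convexity,
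\[
\langle\bar x_k-p_k,\nabla f(\bar x_k)\rangle\ge\langle\bar x_k-p_k,\nabla f(p_k)\rangle=\frac{\ell_k}{\delta}\langle p_k-x^*,\nabla f(p_k)\rangle\ge c\,\ell_k .
\]
With $m_k=\alpha_k\max\{\|e_k\|-\kappa c/2,\,0\}$ and $2\ell_k\le1+V_k(p_k)$, inequality (\ref{key}) gives
\[
\E_kV_{k+1}(p_{k+1})\le(1+Kq_k+m_k)V_k(p_k)-\frac{\beta_k}{4}D_k-\kappa c\,\alpha_k\ell_k+m_k+K(\nu_k+q_k).
\]
By Lemma \ref{lem:phi}, almost surely $m_k=0$ for all large $k$. So, by Lemma \ref{lem:RS}, $V_k(p_k)$ converges and $\sum_k(\beta_kD_k+\alpha_k\ell_k)<\infty$. As before, $\sqrt{D_k}+\ell_k\to0$ along a subsequence. By (\ref{eq:V}), $V_k(p_k)\to0$ and $\limsup_kV_k(x^*)\le\delta^2$ almost surely. Let $\delta\to0$ along a sequence.
\end{proof}

Since $\sum_{j\ge k}\eta_j\prod_{l=k}^{j-1}(1-\eta_l)\le1$, condition (i) holds whenever $\alpha_k=\mathcal{O}(\eta_k)$. Section \ref{sec:ex} shows that no weaker condition on the parameters can replace (i).

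We turn to the mean square rate. We use a form of Chung's lemma \cite{Chung}: for $w_k\ge0$, $c\in(0,1]$, $s\in[0,1)$ and $t>0$,
\begin{equation}\label{chung}
w_{k+1}\le(1-ck^{-s})w_k+Kk^{-s-t}\ \text{ for all large }k\quad\Longrightarrow\quad w_k=\mathcal{O}(k^{-t}).
\end{equation}
This follows by induction, because $Bk^{-t}$ satisfies the reverse inequality when $B\ge2K/c$ and $k^{1-s}\ge2t/c$.

\begin{thm}\label{thm:rate}
Suppose that (a) Assumptions \ref{ass:f}--\ref{ass:noise} hold, (b) $f$ is $\mu$-strongly convex with minimizer $x^*$ and the noise variances are bounded, (c) $\eta_k=a_1k^{-\eta}$, $\beta_k=a_2k^{-\beta}$ and $\alpha_k=a_3k^{-\alpha}$, where $a_1,a_2,a_3,\gamma\in(0,1]$, $\eta,\beta,\alpha\in(1/2,1)$ and $2\alpha>1+\beta$. Then
\[
\E V_k(x^*)=\mathcal{O}(k^{-\theta}),\qquad\theta=\min\{2\beta-\alpha,\ \eta\}.
\]
\end{thm}
\begin{proof}
Condition (c) gives Assumption \ref{ass:par}, $0<\theta<1$, $\alpha_k=o(\beta_k)$ and $q_k=\mathcal{O}(1/k)=o(\alpha_k)$. By (\ref{ie:phi}) and (\ref{chung}), $\E\|\phi_k\|^2=\mathcal{O}(\eta_k)$. For $p=x^*$, strong convexity and Young's inequality give $2G_k\ge\kappa\mu\|\bar x_k-x^*\|^2-K\|\phi_k\|^2$.

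Let $W_k=\E\big[\|\bx_k-\one x^*\|_R^2+\beta_k\|\br_k\|_C^2\big]\le\E V_k(x^*)$. Add $\beta_k$ times (\ref{ie:r}) to (\ref{ie:x}). Since $\beta_{k+1}\le\beta_k$ and $\beta_k\eta_k\le q_k\le K\alpha_k$,
\[
W_{k+1}\le W_k-\E\Big[\frac{\beta_k}{4}D_k+\kappa\mu\alpha_k\|\bar x_k-x^*\|^2\Big]+Kq_k\E V_k(x^*)+K(\beta_k^2+\alpha_k\eta_k).
\]
By (\ref{eq:V}), the bracket is at least $2c\alpha_kV_k(x^*)$ for some constant $c\in(0,1]$. Hence $W_{k+1}\le(1-c\alpha_k)W_k+Kk^{-\alpha-\theta}$ for large $k$, and $W_k=\mathcal{O}(k^{-\theta})$ by (\ref{chung}). Now (\ref{ie:r}) gives $\E\|\br_{k+1}\|_C^2\le(1-c')\E\|\br_k\|_C^2+K/k$ for some $c'\in(0,1]$ and large $k$. So $\E\|\br_k\|_C^2=\mathcal{O}(1/k)$, and the claim follows.
\end{proof}

Theorem \ref{thm:rate} contains \cite[Theorem 3]{ZSL}, whose exponent $\min\{2\beta-\alpha,\beta+\eta-\alpha\}$ is at most $\theta$ because $\beta<\alpha$. That theorem uses equivalent norms, and in place of $\br_k$ it measures the error of a noise-free tracker, which obeys (\ref{eq:r}) with $\bg$ in place of $\bh$. By (\ref{ie:inc}), $\E\|\bg_{k+1}-\bg_k\|^2=\mathcal{O}(1/k)$. So (\ref{ie:filter}) and (\ref{chung}) bound the mean square of this error by $\mathcal{O}(1/k)$ as well.

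\section{A divergent example}\label{sec:ex}

Take $n=2$, $d=1$, $f_1=f_2=0$, $\bR=\bC=\frac12\one\one\T$, zero initial values and $\xi_{j,k}=0$. Let the $\zeta_{j,k}$ be independent centered Gaussian variables with variances $\sigma_k^2$. Assumptions \ref{ass:f} and \ref{ass:net} hold, and Assumption \ref{ass:noise} means that $\sum_k\eta_k^2\sigma_k^2<\infty$.

\begin{prop}\label{prop:div}
In this example, $\bar x_k$ is almost surely unbounded in each of the following cases.
\begin{itemize}
\item[(i)] $\sigma_k=1$, $\gamma=\frac12$, $\alpha_k=k^{-0.9}$, $\beta_k=\frac12k^{-0.6}$ and $\eta_k=\frac{1}{10k}$. These choices satisfy all hypotheses of \cite[Theorem 2]{ZSL}.
\item[(ii)] The parameters are any sequences satisfying Assumption \ref{ass:par} and $\sup_kA_k=\infty$, and the $\sigma_k$ are chosen suitably with $\sum_k\eta_k^2\sigma_k^2<\infty$.
\end{itemize}
\end{prop}
\begin{proof}
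Here $u=v=\frac12\one$ and $\bg_k=0$, so $\bar x_{k+1}=\bar x_k-\frac{\gamma}{2}\alpha_k\one\T\phi_k$. Solving (\ref{eq:phi}) with $\phi_1=0$ gives
\[
\bar x_{k+1}=-\frac\gamma2\sum_{t=1}^{k-1}\eta_t(\zeta_{1,t}+\zeta_{2,t})\sum_{j=t+1}^k\alpha_j\prod_{l=t+1}^{j-1}(1-\eta_l).
\]
This is a centered Gaussian variable whose variance increases to
\[
S=\frac{\gamma^2}{2}\sum_{t:\,\sigma_t>0}\eta_t^2\sigma_t^2A_{t+1}^2 .
\]
If $S=\infty$, then $\mathbb{P}(\sup_k|\bar x_k|\le B)\le\inf_k\mathbb{P}(|\bar x_k|\le B)=0$ for every $B$. It remains to show that $S=\infty$.

(i) The sequences $\alpha_k,\beta_k,\eta_k$ are decreasing and not summable, while $\beta_k^2$, $\eta_k^2$ and $\alpha_k^2/\beta_k=2k^{-1.2}$ are summable and $\alpha_k/\beta_k\to0$. So the hypotheses of \cite[Theorem 2]{ZSL} hold. Bernoulli's inequality gives $1-\frac{1}{10l}\ge(1-\frac1l)^{0.1}$, and hence $\prod_{l=2}^{j-1}(1-\eta_l)\ge(j-1)^{-0.1}$. Thus $A_2\ge\sum_{j\ge2}1/j=\infty$, and $S=\infty$.

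(ii) Since $A_k\le\alpha_k+A_{k+1}$, if one $A_k$ is infinite then so are all later ones. In any case, therefore, there are $t_1<t_2<\cdots$ with $A_{t_m+1}\ge2^m$. Put $\sigma_{t_m}=2^{-m}/\eta_{t_m}$, and $\sigma_t=0$ for all other $t$. Then $\sum_t\eta_t^2\sigma_t^2<\infty$ and $S=\infty$.
\end{proof}

The objective need not be constant. With $d=2$ and $f_i(a,b)=a^2$, the second coordinate follows the same recursion, so the failure also occurs for rank-deficient least squares. Together, Theorem \ref{thm:sharp}(i) and Proposition \ref{prop:div}(ii) answer the question in the introduction. For parameters satisfying Assumption \ref{ass:par}, VRA-GT converges almost surely to a common minimizer for all objectives, networks and noises satisfying Assumptions \ref{ass:f}--\ref{ass:noise} if and only if $\sup_kA_k<\infty$.

\end{document}
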